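# On Training Neurons under Weight and Width Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron with a compact Ordered Binary Decision Diagram (OBDD) can be explained and verified efficiently. Kennedy, Kindo, and Choi (2023) train such neurons by maximizing likelihood over integer weights of aggregate weight $B$, in $O(nB^2)$ time for $n$ features. We strengthen their theorem in two ways. First, we solve the same problem exactly in optimal $O(n)$ time, for every budget and every polynomially bounded step-size. This also improves on the best general algorithms for concave resource allocation. Second, we place the budget on the OBDD itself. In pseudo-polynomial time, we train a neuron whose likelihood is at least that of *every* real-weighted neuron of OBDD width $K$. Its width exceeds $K$ by a factor $\tilde O(n/\sqrt v)$, where $v$ is the least variance of a sufficient statistic. This factor is essentially optimal: achieving $n^{1-\epsilon}/\sqrt v$ is NP-hard for every $\epsilon>0$.

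## 1 Introduction

As learned classifiers take on more consequential decisions, their users need guarantees about how they behave. Formal approaches to eXplainable Artificial Intelligence (XAI) supply such guarantees by reasoning about a classifier's decision function. In the *knowledge compilation* approach, this function is first converted to a tractable form, such as an OBDD (Darwiche and Marquis 2002; Shih, Choi, and Darwiche 2018).

A single neuron may already need an OBDD of exponential size (Hosaka, Takenaga, and Yajima 1994). However, integer weights of aggregate weight $B$ guarantee size $O(nB)$ (Shi et al. 2020). Kennedy, Kindo, and Choi (2023) therefore impose a weight budget during training. Their main theorem finds the maximum likelihood neuron in $O(nB^2)$ time, or in $O(n(kB)^2)$ time when weights are multiples of $1/k$.

In this paper, we first reduce this time to $O(n)$, for all $B$ and all $k\le n^{O(1)}$. We then turn to the problem that motivates a weight budget, which is to find the best neuron with a compact OBDD. The two problems differ greatly, since a neuron of constant width can require exponential aggregate weight. We give an algorithm that competes with all neurons of a given width. We also prove that the extra width it uses is necessary, up to a factor $n^\epsilon$, unless P = NP.

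Several earlier works bear on these results. The weight-budgeted problem is a separable concave allocation problem, so the algorithms of Frederickson and Johnson (1982) and Hochbaum (1994) solve it in $O(n\log(2+kB/n))$ time; see also (Kaplan et al. 2019). We regard this as the bound to beat. Cheng and Eppstein (2014) obtain linear time for apportionment by finding a coarse solution and repairing it by selection. We adopt their scheme, and our contribution is to find the coarse solution for the likelihood, even when $k$ is large. For width budgets, our algorithm refines the heuristic of Shi et al. (2020), who lower the precision of a trained neuron until it compiles. We use the interval-based compiler of Chan and Darwiche (2003), also developed by Behle (2007) and Abío et al. (2012). To our knowledge, the guarantee against all neurons of bounded width and the matching hardness are new. Chubarian and Turán (2020) study a different problem, that of approximating a given classifier by an OBDD that errs with small probability.

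Section 2 fixes notation, and Section 3 gives the linear time algorithm. Section 4 introduces width budgets and states their hardness. Section 5 gives the matching algorithm, and Section 6 concludes. Longer proofs are in the Appendix.

## 2 Technical Preliminaries

**Definition 1 (Neuron).** *A neuron over $n$ features is a vector $\mathbf w=(w_0,\dots,w_n)$ of $m=n+1$ real weights, where $w_0$ is the bias. It accepts $\mathbf x\in\{-1,+1\}^n$ iff $w_0+\sum_{i\ge1}w_ix_i\ge0$. Its aggregate weight is $\|\mathbf w\|_1$.*

We assume a given variable order $X_1,\dots,X_n$. A *prefix* at level $i$ is a setting of the first $i$ features. It induces a *subfunction* of the remaining features.

**Definition 2 (Width).** *Let $\mathrm{width}_i(\mathbf w)$ be the number of distinct subfunctions of $\mathbf w$ at level $i$, and let $\mathrm{width}(\mathbf w)=\max_{0\le i\le n}\mathrm{width}_i(\mathbf w)$.*

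The reduced OBDD of a neuron of width $K$ has between $K$ and $nK+2$ nodes.

We use the generative model of Kennedy, Kindo, and Choi (2023). A dataset of $N$ examples is given by its counts: $c_0$ examples have a positive label, and in $c_i$ examples feature $X_i$ agrees with the label. With $p_i=c_i/N$ and $\sigma(t)=1/(1+e^{-t})$, the log likelihood is

$$LL(\mathbf w)=N\sum_{i=0}^n\big[p_i\log\sigma(w_i)+(1-p_i)\log\sigma(-w_i)\big].$$

For positive integers $B$ and $k$, a neuron is *weight-budgeted* if its weights are multiples of $1/k$ and its aggregate weight is $B$.

**Theorem 1 (Kennedy, Kindo, and Choi 2023).** *A weight-budgeted neuron of maximum likelihood can be found in $O(n(kB)^2)$ time.*

When we consider width budgets, we assume $0<c_i<N$, as holds after the usual smoothing. The unconstrained optimum is then $w_i^\star=\log\frac{c_i}{N-c_i}$. Define

$$E(\mathbf w)=\frac{LL(\mathbf w^\star)-LL(\mathbf w)}N,\qquad v_i=p_i(1-p_i),\qquad v=\min_i v_i .$$

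We call $E$ the *deficit*. Note that $4\le 1/v\le2N$.

The deficit decomposes as $\sum_iE_i(w_i-w_i^\star)$, where $E_i(0)=E_i'(0)=0$ and $E_i''(t)=\sigma'(w_i^\star+t)$. Since $\sigma'\le\frac14$ and $|(\log\sigma')'|\le1$, integrating twice gives

$$v_i\,\chi(|t|)\ \le\ E_i(t)\ \le\ \min\{t^2/8,\ v_ie^{|t|}t^2/2\},\tag{1}$$

where $\chi(t)=e^{-t}+t-1$. The function $\chi$ is convex and increasing for $t\ge0$, and $\chi(t)\ge t^2/3$ on $[0,1]$.

## 3 A Linear Time Algorithm

In this section, as in Theorem 1, we count operations on real numbers. We allow arithmetic, comparisons, $\exp$ and $\log$. We also allow floors, which we apply only to numbers of magnitude $O(n+kB)$.

The log likelihood is concave in the magnitude of each weight. Hence, successive units of budget given to one weight bring decreasing gains, and an optimal neuron collects the $kB$ largest gains overall. We can count the gains above any cutoff in $O(n)$ time, but bisection over cutoffs would cost a logarithmic factor. We instead evaluate approximate counts at many cutoffs at once, and finish with Newton-type steps.

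**Theorem 2.** *A weight-budgeted neuron of maximum likelihood can be found in time*

$$O\!\left(n\log\Big(2+\frac{\log k}{\log(n+1)}\Big)\right),$$

*regardless of $B$. This is $O(n)$ whenever $k\le n^{O(1)}$. The same bound holds if the aggregate weight need only be at most $B$.*

The proof is in the Appendix. Linear time is optimal, as there are $n+1$ weights to output. The range $k\le n^{O(1)}$ includes every case in which the size guarantee $O(nkB)$ is polynomial in $n$.

## 4 On Training under a Width Budget

A weight budget excludes many neurons that compile well, as we illustrate in Section 5.1. We would like to compete with all of them, and we allow the trained neuron some extra width to do so.

**Definition 3 (Competitive Neuron).** *A neuron $\mathbf z$ is $(K,C)$-competitive iff $E(\mathbf z)\le C\cdot E(\mathbf w)$ for every real-weighted neuron $\mathbf w$ of width at most $K$.*

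In particular, a $(K,1)$-competitive neuron has likelihood at least that of every neuron of width at most $K$.

From here on we count bit operations, and the counts are written in binary. An algorithm may output its weights in any form that can be evaluated to $b$ bits in time polynomial in $b$ and the output length.

**Theorem 3.** *Fix rational constants $0<\epsilon\le1$, $C\ge1$ and $a\ge0$. Unless P = NP, no algorithm running in time polynomial in $n$, $K$, $1/v$ and $\log N$ always finds a $(K,C)$-competitive neuron of width at most*

$$K\cdot n^{1-\epsilon}/\sqrt v .$$

*This holds even on instances with $1/v=\Theta(n^a)$.*

The proof is in the Appendix. It uses counts with polynomially many bits, and we make no hardness claim for $N$ written in unary.

## 5 A Matching Pseudo-Polynomial Time Algorithm

Rounding weights can increase the width, because it can break or create ties. We first bound this increase. Call $\mathbf z$ *$\eta$-spaced* if, at every level $i$, distinct values of the prefix sum $z_0+\sum_{1\le l\le i}z_lx_l$ differ by at least $2\eta$. This holds when all weights are multiples of $\eta$.

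**Theorem 4.** *If $\mathbf z$ is $\eta$-spaced and $\mathbf w$ is any neuron, then at every level $i$,*

$$\mathrm{width}_i(\mathbf z)\le\Big(3+\frac{\|\mathbf z-\mathbf w\|_1}{\eta}\Big)\,\mathrm{width}_i(\mathbf w).$$

The case $\mathbf w=\mathbf 0$, $\eta=1$ is the size bound of Shi et al. (2020). Theorem 4 lets us measure aggregate weight from any neuron of small width, in place of the origin.

*Proof.* Let $d=\|\mathbf z-\mathbf w\|_1$. On every input, the weighted sums of the two neurons differ by at most $d$. Consider the prefixes at level $i$ that induce one subfunction $f$ of $\mathbf w$. Let $\alpha$ and $\beta$ be their least and greatest prefix sums under $\mathbf z$.

Take a setting of the remaining features, and let $S$ be its weighted sum under $\mathbf z$. If $f$ accepts it, then $\alpha+S\ge-d$. If $f$ rejects it, then $\beta+S<d$. Hence, every prefix sum in $[\alpha+d,\beta-d]$ induces $f$ under $\mathbf z$ as well.

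The other prefix sums lie in $[\alpha,\alpha+d)$ or $(\beta-d,\beta]$, and each of these intervals contains at most $1+d/(2\eta)$ of them. Thus $f$ accounts for at most $3+d/\eta$ subfunctions of $\mathbf z$. □

We next need to test whether a neuron has width at most a cap $K'$. We use the interval method (Chan and Darwiche 2003; Abío et al. 2012), which works as follows. The real prefix sums that induce a given subfunction at level $i$ form an interval. This interval is the intersection of the intervals of its two children, shifted by $\mp z_{i+1}$. A depth-first search stores the intervals of each level in a search tree, and so builds each subfunction once. We stop if a level exceeds $K'$ subfunctions. The test takes $O(nK'\log K')$ additions and comparisons, and it returns the OBDD if the neuron *passes*.

We can now describe the algorithm. Let $R\ge2$ be the least power of two with $R\ge1/\sqrt v$, and set

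$$K'=4mR\max\{K,\log_2R\},\qquad \eta_j=2^{-j}/R,\qquad J=\lceil n\log_2N\rceil .$$

For $0\le j<J$, let $\mathbf z^j$ have weights that are multiples of $\eta_j$ and lie within $\eta_j$ of those of $\mathbf w^\star$. Let $\mathbf z^J=\mathbf w^\star$.

1. If $\mathbf z^J$ passes, return it.
2. Otherwise, bisect $\{0,\dots,J\}$, keeping a lower index that passes and an upper index that fails. When the two are adjacent, return the neuron at the lower index.

The bisection does not require the width to be monotone in $j$.

**Theorem 5.** *In time polynomial in $n$, $K$, $1/v$ and $\log N$, this algorithm returns a $(K,1)$-competitive neuron, together with its OBDD, of width*

$$O\!\left(\frac n{\sqrt v}\,\max\Big\{K,\log\frac1v\Big\}\right).$$

*Proof.* Each $\mathbf z^j$ is $\eta_j$-spaced. This is immediate for $j<J$. For $j=J$, two prefix sums differ by $2\log(A/A')$ for positive integers $A,A'\le N^n$. This is either zero or at least $2N^{-n}\ge2\eta_J$ in magnitude.

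Next, $\mathbf z^0$ passes, so the bisection can start. Indeed, $|w_i^\star|\le\log(1/v)\le2\log_2R$. Theorem 4 with $\mathbf w=\mathbf 0$ then bounds the width of $\mathbf z^0$ by $3+m+2mR\log_2R\le K'$.

If we return $\mathbf z^J$, the deficit is zero. Otherwise, we return some $\mathbf z^j$ such that $\mathbf z^{j+1}$ fails. Suppose that $\mathbf w$ has width at most $K$ and $E(\mathbf w)<E(\mathbf z^j)$. Let $\tau=\|\mathbf w-\mathbf w^\star\|_1/m$. By (1) and Jensen's inequality,

$$mv\,\chi(\tau)\le E(\mathbf w)<E(\mathbf z^j)\le m\eta_j^2/8 .$$

As $R\eta_j\le1$, we get $\chi(\tau)<(R\eta_j)^2/8<\chi(R\eta_j)$, and so $\tau<R\eta_j$. Hence,

$$\|\mathbf z^{j+1}-\mathbf w\|_1\le m(2R+1)\,\eta_{j+1}.$$

By Theorem 4, the width of $\mathbf z^{j+1}$ is at most $(3+m+2mR)K\le K'$. So $\mathbf z^{j+1}$ passes, which is a contradiction.

Finally, there are $O(\log(2J))$ tests, on numbers of $O(n\log N)$ bits. To test $\mathbf w^\star$ exactly, we represent each sum by its exponential, which is rational. □

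For example, suppose that the $p_i$ are bounded away from 0 and 1. Then width $O(nK)$ is achievable in time polynomial in $n$, $K$ and $\log N$, while achieving width $n^{1-\epsilon}K$ is NP-hard.

### 5.1 An Example

Take $n=2d$ features in the order $X_1,X_1',\dots,X_d,X_d'$, and let $N=2\cdot4^d$. Let the label count be $4^d$, and let the counts of $X_l$ and $X_l'$ be $4^d+4^{d-l}$ and $4^d-4^{d-l}$. Then $\mathbf w^\star$ accepts iff

$$\sum_{l=1}^d\alpha_l(x_l-x_l')\ge0,\qquad\text{where }\alpha_l=\log\frac{1+4^{-l}}{1-4^{-l}} .$$

Since $\alpha_{l+1}\le\alpha_l/4$, this neuron compares two $d$-bit numbers. Its width is at most 4, so our algorithm returns $\mathbf w^\star$ itself.

If we instead read all the $X_l$ first, the width is $2^d$. An integer neuron $\mathbf z$ has width at most $3+\|\mathbf z\|_1$ in every order. Hence, a weight-budgeted neuron needs $kB\ge2^{n/2}-3$ even to have the same decision function.

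### 5.2 Discriminative Training

The argument also applies to logistic regression. For examples $(\mathbf x_l,y_l)$ with $y_l\in\{-1,+1\}$, and a rational $\mu>0$, consider the loss

$$\frac1N\sum_{l=1}^N\log\big(1+e^{-y_l\,\mathbf w\cdot(1,\mathbf x_l)}\big)+\frac\mu2\|\mathbf w\|_2^2 .$$

**Proposition 1.** *In time polynomial in the input size, $1/\mu$, $K$ and $b$, we can find a neuron of width $O(nK\sqrt{1+n/\mu})$ whose loss exceeds that of any neuron of width at most $K$ by at most $2^{-b}$.*

*Proof.* Here, let $\mathbf w^\star$ minimize the loss, let $E$ be the excess loss, and let $\kappa=1+m/(4\mu)$. The Hessian lies between $\mu I$ and $\kappa\mu I$. Thus gradient descent approximates $\mathbf w^\star$ in time polynomial in the input size, $\kappa$ and the number of bits required.

Let $R=2\lceil\sqrt\kappa\,\rceil$ and $K'=4mRK$. Let $\eta_j=2^{-j}\eta_0$, where $\eta_0=\lceil\sqrt{2/\mu}\,\rceil$. Comparing with the zero neuron shows that $\|\mathbf w^\star\|_2\le\eta_0$, so we may take $\mathbf z^0=\mathbf 0$, which passes. Choose $J\ge1$ with $\kappa\mu m\eta_J^2/2\le2^{-b}$, and obtain every $\mathbf z^j$ with $j\le J$ by rounding.

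If $\mathbf z^J$ passes, its excess loss is at most $2^{-b}$. Otherwise, we bisect as before. If $E(\mathbf w)<E(\mathbf z^j)$, then $\|\mathbf w-\mathbf w^\star\|_2^2<\kappa m\eta_j^2$, and so $\|\mathbf w-\mathbf w^\star\|_1<mR\eta_j$. The proof now ends as in Theorem 5. □

## 6 Conclusion

Maximum likelihood training under a weight budget takes linear time. Under a budget on OBDD width, we can match the likelihood of the best real-weighted neuron if we exceed the budget by a factor $\tilde O(n/\sqrt v)$, and no polynomial saving in this factor is possible unless P = NP. Our algorithm takes the variable order as given. Choosing the order together with the weights remains open.

## A Proofs

Symbols introduced within a proof are local to it.

### Proof of Theorem 2

We use two known routines.

- The $t$ largest items of $m$ sorted lists can be selected in $O(m+t)$ time (Frederickson and Johnson 1982; Kaplan et al. 2019, Theorem 4.1).
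- A monotone sum of $m$ continuous piecewise linear functions, each with at most one breakpoint, can be inverted at a given value in $O(m)$ time. One repeatedly tests the median breakpoint, as in (Cheng and Eppstein 2014, Section 3.2).

**Reduction to one equation.** Let $q_i=\min\{p_i,1-p_i\}$. With the better sign, a weight of magnitude $t$ contributes $N(\log\sigma(t)-q_it)$ to the log likelihood. So its $j$-th unit of size $1/k$ gains $\frac Nk(e_j-q_i)$, where

$$e_j=k\int_{(j-1)/k}^{j/k}\sigma(-t)\,dt .$$

The $e_j$ are strictly decreasing. Let $a_i=q_i-\min_lq_l\in[0,\frac12]$. An optimal neuron takes the $kB$ largest of the numbers $e_j-a_i$.

For $0<u<\frac12$ let $\psi(u)=\log(1/u-1)$, and for $u\ge\frac12$ let $\psi(u)=0$. We have $\sigma(-j/k)<e_j<\sigma(-(j-1)/k)$. Hence, the number of $j$ with $e_j>u$ is $\lfloor k\psi(u)\rfloor$ or $\lceil k\psi(u)\rceil$, and one comparison decides which. Define

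$$F(s)=\sum_i\psi(a_i+s)\qquad(s>0).$$

Some $a_i$ is zero, so $F$ decreases strictly from $\infty$ to 0 on $(0,\frac12]$. Let $s^\star$ solve $F(s^\star)=B$.

It suffices to find $s$ with $|F(s)-B|\le m/k$. The number of values $e_j-a_i$ above $s$ is then within $2m$ of $kB$. By selection, we add the best remaining values, or drop the worst chosen ones, in $O(m)$ time. For a budget of at most $B$, we finally discard the units with $e_j\le q_i$, using the same counting rule.

Say that $s$ has *accuracy* $\Delta$ if $s\le s^\star\le(1+\Delta)s$. For $0<u<\frac12$, let $g(u)=-\psi'(u)=\frac1{u(1-u)}$ and $L_u(h)=\max\{0,\psi(u)-g(u)h\}$. For $u\ge\frac12$, let $L_u=0$. For all $u>0$ and $h\ge0$,

$$L_u(h)\le\psi(u+h)\le L_u\big(u\log(1+h/u)\big).\tag{2}$$

For $u+h\le\frac12$, this follows by integrating $g(u)\frac u{u+t}\le g(u+t)\le g(u)$ over $t\in[0,h]$. For $u+h>\frac12$, the first two expressions are zero.

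Since $s\,g(a_i+s)\le2$ for every nonzero term of $F(s)$, inequality (2) shows that accuracy $\Delta$ implies $0\le F(s)-B\le2m\Delta$. So accuracy $1/(2k)$ is enough. We reach it in four steps.

**Step 1: a factor of $4^m$.** Let $Q(x)=\sum_i\min\{x,\log(1/a_i)\}$, where $\log(1/0)=\infty$. Solve $Q(\hat x)=B$ in $O(m)$ time.

For $0<u\le1$ we have $\log\frac1{2u}\le\psi(u)\le\log\frac1u$. Also, $a_i+s^\star\le1$ lies between $\max\{a_i,s^\star\}$ and twice that value. Therefore,

$$B\le Q(\log(1/s^\star))\le B+m\log4 .$$

As $Q$ has slope at least 1, we get $4^{-m}e^{-\hat x}\le s^\star\le e^{-\hat x}$.

**Step 2: accuracy $1/2$.** Let

$$M(s)=\sum_{i:\,a_i\le s}\psi(2s)+\sum_{i:\,a_i>s}L_{a_i}(s).$$

Then $F(2s)\le M(s)\le F(s)$, term by term. For the first sum, this holds because $\psi$ is nonincreasing. For the second, use (2) and the bound $\log(1+2x)\ge x$ on $[0,1]$.

We evaluate $M$ at all points $s_j=2^{-j}e^{-\hat x}$ with $0\le j\le2m+1$. Each term equals $\psi(2s)$, an affine function of $s$, or zero, on at most three ranges of $j$. Logarithms and floors give these ranges in constant time. We record the changes of coefficients at the ends of each range and take prefix sums. This gives all values $M(s_j)$ in $O(m)$ time.

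Now $M(s)\ge B$ holds for $s\le s^\star/2$ and fails for $s>s^\star$. So the largest $s_j$ with $M(s_j)\ge B$ satisfies $s_j\le s^\star<4s_j$. Three bisections using $F$ give accuracy $1/2$.

**Step 3: accuracy $m^{-\Omega(1)}$.** Let $s$ have accuracy $1/2$ and let $u_i=a_i+s$. Discard the terms with $u_i\ge\frac12$, which remain zero as $s$ grows. For $0\le y\le\frac12$,

$$\psi(u_i+sy)=\max\{0,\ \psi(u_i)-s\,g(u_i)I_i(y)\},\qquad I_i(y)=\int_0^y\frac{dt}{(1+A_it)(1-A_i't)},$$

where $A_i=s/u_i$ and $A_i'=s/(1-u_i)$ lie in $(0,1]$. The integrand lies in $[\frac23,2]$, and the integral has a closed form in logarithms.

Let $T=2\lceil m^{1/3}\rceil$ and $\delta=1/T$. Round each $A_i$ up and each $A_i'$ down to a multiple of $\delta$. Let $\tilde I_i$ be the resulting integral, and let $\tilde F(y)$ be the resulting sum of terms. Rounding multiplies the integrand by a factor in $[1-\frac32\delta,1]$. Since $I_i\le1$, we get $I_i-\frac32\delta\le\tilde I_i\le I_i$. Since $I_i$ grows by at least $2\delta$ over an interval of length $3\delta$,

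$$F(s(1+y))\le\tilde F(y)\le F(s(1+y-3\delta)),\tag{3}$$

where the second inequality applies when $y\ge3\delta$.

We evaluate $\tilde F$ at all multiples of $\delta$ in $[0,\frac12]$. Its $i$-th term is positive for $y<y_i=(\frac12-u_i)/s$, and zero for $y\ge y_i+3\delta$. So we find the last grid point where it is positive in constant time. There are only $O(T^2)$ distinct functions $\tilde I_i$. For each of them and each grid point, prefix sums give the totals of $\psi(u_i)$ and of $s\,g(u_i)$ over the positive terms. The time is $O(m+T^3)=O(m)$.

Let $y$ be the largest grid point with $\tilde F(y)\ge B$; the point 0 qualifies. By (3), the value $s(1+\max\{0,y-3\delta\})$ has accuracy $\min\{\frac12,4\delta\}=m^{-\Omega(1)}$.

**Step 4: squaring the accuracy.** Let $s$ have accuracy $\Delta$, and let $h^\star=s^\star-s$. Define $P(h)=\sum_iL_{a_i+s}(h)$, which decreases strictly while it is positive. By (2) and the bound $\log(1+x)\ge x/(1+x)$,

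$$P(h^\star)\le B\le P\big(h^\star/(1+\Delta)\big).$$

Solve $P(\hat h)=B$ in $O(m)$ time. Then $0\le h^\star-\hat h\le\Delta h^\star\le\Delta^2s$, so $s+\hat h$ has accuracy $\Delta^2$. After $O(\log(2+\log k/\log m))$ repetitions, the accuracy is at most $1/(2k)$. □

### Proof of Theorem 3

The following problem is NP-complete (Garey and Johnson 1979, problem SP2).

> **EXACT COVER BY 3-SETS (X3C):** Given $3q$ elements and 3-element sets numbered $1,\dots,h$, with each element in at most three sets, is there a subfamily that contains every element exactly once?

We may assume that $q\le h$ and that $h$ exceeds any constant we need. Suppose that an algorithm as in the theorem exists.

We build a neuron with many branches, each of which has large width. A branch becomes narrow when a change of weights moves its threshold out of range. An exact cover gives a cheap change that does this on all branches at once. Conversely, any comparably cheap change that does so reveals an exact cover. The branches are selected by the standard device of packing several equations into the digits of the weights.

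**Parameters.** Let $C_0$ be a positive integer, fixed below, that depends only on $C$. Set

$$r=h^{\lceil3/\epsilon\rceil},\qquad D=4\cdot10^6C_0^2\,hr,\qquad L=\max\Big\{7,\big\lceil\tfrac a2\log_2(h^2r)\big\rceil\Big\},$$

$$\delta=2^{-L-1}/r,\qquad d=\lceil\log_2(hD+1)\rceil,\qquad K=5\cdot2^d .$$

A *condition* is one of the following pairs $(I,A)$:

- $(\emptyset,\{0\})$;
- $(\{b\},\{0,2\})$, for each set $b$;
- $(I_e,\{2\})$, for each element $e$, where $I_e$ lists the sets containing $e$.

If $S$ is an exact cover, then $2|I\cap S|\in A$ for every condition. For each condition $(I,A)$ and each integer $\gamma\notin A$ with $|\gamma|\le(C_0+1)h+1$, we form a *test* $(I,\gamma)$. Number the tests $(I_j,\gamma_j)$ for $j=1,\dots,J$, where $J=O(h^2)$.

**The neuron.** The features are, in order:

1. selectors $s_1,\dots,s_J$;
2. block features $x_1,\dots,x_{hD}$, in $h$ blocks of size $D$;
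3. $d$ bits that spell an integer $\nu$;
4. a group $\mathbf y$ and then a group $\mathbf y'$, each with $L$ classes of $r$ features;
5. $d$ bits that spell an integer $\nu'$.

Thus $n=\Theta(h^2r)$. We read selectors and bits as 0/1 values, which are affine functions of the $\pm1$ inputs.

Let $\mathbf x^j$ set the blocks in $I_j$ to $+1$ and the other blocks to $-1$. Let $G$ be the linear form on a group that gives coefficient $2^{-\ell-1}/r$ to each feature of class $\ell\in\{1,\dots,L\}$. Then $|G|<\frac12$, and the smallest coefficient is $\delta$.

Let $H_0=\sum_i\pm x_i$, where each block has equally many plus and minus signs. So $H_0$ vanishes on every $\mathbf x^j$. With $M=hD+2$, define

$$H_1=\sum_js_j-1,\qquad H_{1+i}=x_i-\sum_js_jx^j_i\quad(1\le i\le hD),\qquad H_M=\nu-\nu',$$

$$\Psi=\sum_j(q-\gamma_j)s_j+G(\mathbf y)+G(\mathbf y').$$

Choose a polynomially bounded integer $\Gamma\ge3$ such that $\Gamma-1$ bounds $|\Psi|+h$ and every $|H_l|$. Let $\xi=\Gamma^{-M-2}$, and let $\hat{\mathbf w}$ be the neuron whose weighted sum is

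$$(L\log4)\,H_0+\xi\Big(\sum_{l=1}^M\Gamma^{M+1-l}H_l+\Psi\Big).\tag{4}$$

The sign of (4) is that of the first nonzero entry of $(H_0,\dots,H_M,\Psi)$. This remains true if $\Psi$ is changed by at most $h$. The second summand of (4) is always less than $\frac13$ in magnitude. Hence, the block weights of $\hat{\mathbf w}$ lie within $\frac13$ of $\pm L\log4$, and all other weights, including the bias, lie within $\frac13$ of zero.

**The counts.** Define

$$\|\mathbf t\|_*^2=4^{-L}\sum_{\text{block }i}t_i^2+\sum_{\text{other }i}t_i^2,\qquad\beta^2=4^{-L}h/D .$$

We round $\sigma(\hat w_i)$ to $c_i/N$, where $N$ is a power of two large enough that $\|\mathbf w^\star-\hat{\mathbf w}\|_*\le\xi\beta$. Polynomially many bits suffice.

Then $v_i=\Theta(4^{-L})$ for block features, and $v_i=\Theta(1)$ otherwise. So $1/v=\Theta(4^L)=\Theta(n^a)$, and the algorithm runs in time polynomial in $h$. By (1), with absolute constants,

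$$E(\mathbf w)=\Theta(\|\mathbf w-\mathbf w^\star\|_*^2)\ \text{ if }\|\mathbf w-\mathbf w^\star\|_\infty\le1,\qquad E(\mathbf w)\ge v/3\ \text{ otherwise.}\tag{5}$$

**Lemma 1.** *If an exact cover $S$ exists, then some neuron of width at most $K$ has deficit $O(\xi^2\beta^2)$, with an absolute constant.*

*Proof.* Starting from $\hat{\mathbf w}$, add $\xi/D$ to every weight in the $q$ blocks of $S$. This change has $*$-norm at most $\xi\beta$, so (5) bounds the deficit. It alters $\Psi$ by at most $q\le h$.

Consider a level within the selectors or the blocks. At most $J$ prefixes extend to a setting in which exactly one selector $s_j$ is on and $\mathbf x=\mathbf x^j$. Any other prefix fixes the sign of the first nonzero entry of $(H_1,\dots,H_{M-1})$. Its subfunction depends only on this sign and on the partial sum of $H_0$. So there are at most $J+2(hD+1)\le K$ subfunctions.

At a later level, the subfunction is constant unless exactly one selector $s_j$ is on and $\mathbf x=\mathbf x^j$. In that case, the altered $\Psi$ equals

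$$2|I_j\cap S|-\gamma_j+G(\mathbf y)+G(\mathbf y').$$

Its sign is that of the nonzero integer $2|I_j\cap S|-\gamma_j$. The subfunction depends only on this sign and on the partial sum of $\nu-\nu'$. So there are at most $2+2^{d+2}\le K$ subfunctions. □

Assume from now on that an exact cover exists. Let $\mathbf z$ be the algorithm's output, and let $\mathbf t=(\mathbf z-\hat{\mathbf w})/\xi$. By Lemma 1, $E(\mathbf z)=O(C\xi^2\beta^2)$. This is below $v/3$ for large $h$, as $\beta^2/v=O(1/r)$.

By (5), $\|\mathbf t\|_*\le C_0\beta$ for an integer $C_0$ that depends only on $C$. This is our choice of $C_0$. By the Cauchy–Schwarz inequality and the value of $D$,

$$\sum_{\text{block }i}|t_i|\le C_0h,\qquad\sum_{\text{other }i}t_i^2\le10^{-6}r\delta^2 .\tag{6}$$

Let $u_b$ be the sum of the $t_i$ over block $b$, and define

$$V(I)=q+\sum_{b\in I}u_b-\sum_{b\notin I}u_b .$$

By (6), $|V(I)|\le(C_0+1)h$.

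**Lemma 2.** *Every test satisfies $|V(I_j)-\gamma_j|>\frac45$.*

*Proof.* Suppose that test $j$ violates this. Call a feature of $\mathbf y$ or $\mathbf y'$ *bad* if $|t_i|>\delta/100$, and *good* otherwise. By (6), at most $r/100$ features are bad.

Turn on only selector $s_j$, set $\mathbf x=\mathbf x^j$, and set the bad features to $+1$. The weighted sum of $\mathbf z$, divided by $\xi$, becomes

$$\Gamma(\nu-\nu')+\theta(\nu,\nu')+Y+Y',$$

where $Y$ and $Y'$ are the contributions of the good features in the two groups.

The term $\theta$ equals $V(I_j)-\gamma_j$ plus two errors. The first comes from the coefficients of the bad features in $G$, and is at most $\frac r{100}\cdot\frac1{4r}$. The second comes from the $t_i$ of the bias, selectors, bits and bad features. There are at most $r$ of these, so (6) bounds this error by $10^{-3}r\delta$. Hence $|\theta|\le0.81$.

The values of $Y$ are symmetric about zero. Each class keeps at least $0.99r$ good features, whose coefficients have changed by at most 1%. So the largest value of $Y$ lies in $[0.48,0.51]$.

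Moreover, consecutive values of $Y$ differ by at most $3\delta$. To see this, insert the good features class by class, from class $L$ to class 1. Inserting a coefficient $\alpha$ replaces the current set of sums by its two translates by $\pm\alpha$. This preserves the bound on gaps if $\alpha\le\Sigma+\frac32\delta$, where $\Sigma$ is the total of the earlier coefficients. In class $L$ we have $\alpha\le1.01\delta$. In any other class, $\alpha$ is below the total of the class inserted before it. The same statements hold for $Y'$.

For each $\nu$, the constraints $|Y|\le0.48$ and $|\theta(\nu,\nu)+Y|\le0.48$ define an interval of length at least $0.15$. In it, we greedily choose $\lfloor0.15/(6\delta)\rfloor\ge1/(50\delta)$ values of $Y$ that are pairwise more than $3\delta$ apart. We claim that all chosen pairs $(\nu,Y)$ induce distinct subfunctions at the level that ends group $\mathbf y$.

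*Case 1: the pairs are $(\nu,Y_1)$ and $(\nu,Y_2)$, with $Y_1<Y_2$.* Take $\nu'=\nu$. The interval $[-\theta-Y_2,-\theta-Y_1)$ lies in $[-0.48,0.48]$ and is longer than $3\delta$, so it contains a value of $Y'$. With this value, $\mathbf z$ rejects the first pair and accepts the second.

*Case 2: the pairs have $\nu_1<\nu_2$.* Take $\nu'=\nu_2$ and the largest value of $Y'$. The second pair is accepted. The first is rejected, since $-\Gamma+0.81+1.02<0$.

Therefore,

$$\mathrm{width}(\mathbf z)\ge\frac{2^d}{50\delta}=K\cdot\frac{2^Lr}{125}=K\cdot\Omega\Big(\frac n{h^2\sqrt v}\Big).$$

As $n^\epsilon\ge h^3$, this exceeds $Kn^{1-\epsilon}/\sqrt v$ for large $h$, contrary to the algorithm's guarantee. □

**Recovering the cover.** Fix a condition $(I,A)$. By Lemma 2, an integer nearest to $V(I)$ must belong to $A$. Its two neighbors are odd, so they do not belong to $A$. Applying Lemma 2 to these neighbors shows that $V(I)$ is within $\frac15$ of a member of $A$.

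Since $V(I)-V(\emptyset)=2\sum_{b\in I}u_b$, each $u_b$ is within $\frac15$ of a value $\bar u_b\in\{0,1\}$. Likewise, $\sum_{b\in I_e}u_b$ is within $\frac15$ of 1 for each element $e$. As $|I_e|\le3$, the integer $\sum_{b\in I_e}\bar u_b$ is within $\frac45$ of 1, and so it equals 1. Hence $\{b:\bar u_b=1\}$ is an exact cover.

To decide X3C in polynomial time, we run the algorithm, approximate and round each $u_b$, and accept iff the result is an exact cover. □

## References

Abío, I.; Nieuwenhuis, R.; Oliveras, A.; Rodríguez-Carbonell, E.; and Mayer-Eichberger, V. 2012. A new look at BDDs for pseudo-Boolean constraints. *Journal of Artificial Intelligence Research (JAIR)* 45:443–480.

Behle, M. 2007. *Binary Decision Diagrams and Integer Programming*. Ph.D. Dissertation, Universität des Saarlandes.

Chan, H., and Darwiche, A. 2003. Reasoning about Bayesian network classifiers. In *Conference on Uncertainty in Artificial Intelligence (UAI)*, 107–115.

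Cheng, Z., and Eppstein, D. 2014. Linear-time algorithms for proportional apportionment. In *International Symposium on Algorithms and Computation (ISAAC)*. arXiv:1409.2603.

Chubarian, K., and Turán, G. 2020. Interpretability of Bayesian network classifiers: OBDD approximation and polynomial threshold functions. In *International Symposium on Artificial Intelligence and Mathematics (ISAIM)*.

Darwiche, A., and Marquis, P. 2002. A knowledge compilation map. *Journal of Artificial Intelligence Research (JAIR)* 17:229–264.

Frederickson, G. N., and Johnson, D. B. 1982. The complexity of selection and ranking in X + Y and matrices with sorted columns. *Journal of Computer and System Sciences* 24(2):197–208.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Hochbaum, D. S. 1994. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research* 19(2):390–409.

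Hosaka, K.; Takenaga, Y.; and Yajima, S. 1994. On the size of ordered binary decision diagrams representing threshold functions. In *International Symposium on Algorithms and Computation (ISAAC)*.

Kaplan, H.; Kozma, L.; Zamir, O.; and Zwick, U. 2019. Selection from heaps, row-sorted matrices and X + Y using soft heaps. In *Symposium on Simplicity in Algorithms (SOSA)*. arXiv:1802.07041.

Kennedy, L.; Kindo, I.; and Choi, A. 2023. On training neurons with bounded compilations. In *International Conference on Principles of Knowledge Representation and Reasoning (KR)*.

Shi, W.; Shih, A.; Darwiche, A.; and Choi, A. 2020. On tractable representations of binary neural networks. In *International Conference on Principles of Knowledge Representation and Reasoning (KR)*.

Shih, A.; Choi, A.; and Darwiche, A. 2018. A symbolic approach to explaining Bayesian network classifiers. In *International Joint Conference on Artificial Intelligence (IJCAI)*.
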